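# One support size suffices for the maximal growth rate – local versus global solutions of Standard Quadratic Optimization Problems built from generic products

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Standard Quadratic Optimization Problem (StQP) asks for the maximum of a quadratic form on the standard simplex. The largest possible number of its strict local solutions in $n$ variables is $\gamma^{n-o(n)}$, for a constant $\gamma$ of unknown value. Bomze, Schachinger and Ullrich introduced analogous constants for restricted matrix classes and left open whether any of them is smaller. We prove that three of them equal $\gamma$. Indeed, $\gamma^{n-o(n)}$ strict local solutions can coexist in a nondegenerate instance where all local solutions have the same support size, and all but one have the same objective value. The exception is the global solution. Our instances arise by adding a few variables to a product of $t$ copies of a generic instance of fixed order $m$. We also show that adding any $o(t)$ variables to such a product yields at most $m^t e^{o(t)}$ strict global solutions, and that the base $m$ is best possible. Within this class, therefore, local solutions approach the rate $\gamma$, whereas global solutions never exceed the Moon/Moser rate $\sqrt[3]{3}$. For unrestricted matrices, the comparison of the two rates remains open.

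**Keywords** Local Solutions; Global Solutions; Quadratic Optimization; Evolutionary Stability; Support Size; Genericity

## 1 Introduction

### 1.1 Background and motivation

Let $\mathcal S^n$ be the space of symmetric $n\times n$ matrices and $\Delta^n\subset\mathbb R^n$ the standard simplex. Every $A\in\mathcal S^n$ defines the StQP

$$\max_{x\in\Delta^n} x^\top Ax. \tag{1}$$

Its strict local solutions are the evolutionarily stable strategies (ESSs) of the game with payoff matrix $A$, see [3]. Let $U_n$ be their largest possible number. Broom, Cannings and Vickers [7] proved that $\gamma=\lim U_n^{1/n}$ exists. Graphs yield $\gamma\ge\sqrt[3]{3}$ by the theorem of Moon and Moser [11]. Bomze, Schachinger and Ullrich [5] obtained $\gamma\ge 15120^{1/24}\approx1.4933$.

The study [5] also considers the growth constants of four subclasses. These consist of matrices robust under diagonal perturbation ($d$), matrices with only quasistrict equilibria ($r$), and, among the latter, matrices whose ESSs all have the same support size ($s$) or are all global solutions ($g$). By definition,

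$$\max\{\gamma^{(g)},\gamma^{(s)}\}\le\gamma^{(r)}\le\gamma^{(d)}\le\gamma, \tag{2}$$

and [5, Section 2.6] leaves open whether any of these inequalities is strict. The experiments there make the question natural: each record matrix in [5, Table 1] shows just one support size, and the best one has only global solutions. So we ask:

*Does a single support size reduce the growth rate?*

*Does a common objective value reduce it?*

*Can local solutions be turned into global ones by adding a few variables?*

### 1.2 Basic definitions and notation

We keep the notation of [5]. Thus $[1:n]=\{1,\dots,n\}$, the all-ones vector is $\eta$, the all-ones matrix is $E$, and the identity matrix $\mathsf I_n$ has columns $e_j$. The principal submatrix of $A$ on an index set $K$ is $A_K$. The *value* of $x\in\Delta^n$ is $x^\top Ax$, and its *support* and *extended support* are

$$I(x)=\{j:x_j>0\},\qquad J_A(x)=\{j:[Ax]_j=x^\top Ax\}.$$

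A point $p\in\Delta^n$ is a *Nash equilibrium strategy* (NES), or KKT point of (1), if $Ap\le (p^\top Ap)\eta$. It is *quasistrict* if moreover $J_A(p)=I(p)$. An NES $p$ is an *ESS* if $p^\top Ay>y^\top Ay$ for all $y\in\Delta^n\setminus\{p\}$ with $I(y)\subseteq J_A(p)$. We write $NES(A)$ and $ESS(A)$ for the respective sets, and $\operatorname{pattern}(A)$ for the family of supports of ESSs. Adding a multiple of $E$ to $A$ changes none of these sets.

Let $\mathcal F_n^r$ be the set of those $A\in\mathcal S^n$ whose NESs are all quasistrict. The maximum of $|ESS(A)|$ over $\mathcal F_n^r$ is $U_n^{(r)}$. Requiring in addition a single support size gives $U_n^{(s)}$, and requiring all ESSs to be global gives $U_n^{(g)}$. About $U_n^{(d)}$ we need only that $U_n^{(r)}\le U_n^{(d)}\le U_n$, see [5, Section 2.1]. The constants in (2) are the limits of the $n$-th roots of these numbers. Finally, $U^{(r)}_{n,k}$ is the largest number of ESSs of support size $k$ of a matrix in $\mathcal F_n^r$, where other sizes may occur as well.

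We call $A\in\mathcal F_n^r$ *$(k,D)$-uniform* if

- (U1) every ESS has support size $k$;
- (U2) exactly one ESS is a global solution, and all other ESSs have the same value;
- (U3) $|I(p)\setminus I(q)|\ge D$ for any two distinct ESSs $p,q$.

A matrix $Q\in\mathcal S^m$ is called *generic* if its entries $q_{ij}$, $i\le j$, are positive and algebraically independent over $\mathbb Q$. Almost every symmetric matrix with positive entries is generic. Its $t$-fold *product* is the instance

$$C_t(Q)=-\operatorname{Diag}(Q,\dots,Q)\in\mathcal S^{mt}.$$

An *extension of $A\in\mathcal S^n$ by $s$ strategies* is any matrix in $\mathcal S^{n+s}$ with leading principal submatrix $A$. Points of $\Delta^n$ are regarded as points of $\Delta^{n+s}$ by appending zeros.

### 1.3 Local versus global solutions; results and related work

The first two questions have a negative answer. For every sequence $D=o(n)$, there are $(k,D)$-uniform matrices of order $n$ with $U^{(r)}_{n,k}e^{-o(n)}$ ESSs, uniformly in $k$ (Theorem 10). In particular,

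$$\gamma^{(s)}=\gamma^{(r)}=\gamma^{(d)}=\gamma .$$

By (U2), these matrices miss the class $(g)$ by a single solution, so one may hope to remove it by adding further strategies. For generic products this fails by an exponential margin. If $Q\in\mathcal S^m$ is generic and fixed, every extension of $C_t(Q)$ by $o(t)$ strategies has at most $m^te^{o(t)}$ strict global solutions, however many ESSs $-Q$ may have (Theorem 12). We do not decide whether $\gamma^{(g)}=\gamma$ for unrestricted matrices, and we give no new numerical bound on $\gamma$.

The product is, up to a multiple of $E$, that of [7] and [5, Corollary 6]. Changing patterns by adding one strategy at a time is the theme of [8]. Broom [6] studied the growth rate as a function of the relative support size, and Bomze and Schachinger [4] developed perturbation methods that enrich patterns while controlling support sizes. Our task is the opposite of enrichment: we must remove all unwanted ESSs from an instance whose structure is unknown. For (U3) we borrow Varshamov's greedy argument [13]. Proposition 11 is in the spirit of the principle that a generic family of minimization problems has at most one more simultaneous minimizer than it has parameters, compare [1]. We need a version for approximate ties at all scales.

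Section 2 develops the construction and derives the equality of the constants. Section 3 treats global solutions.

## 2 Constructing uniform ESS patterns

### 2.1 Robustness and genericity

Call $K\subseteq[1:n]$ *concave* for $A$ if $v^\top Av<0$ for every $v\ne0$ which vanishes outside $K$ and satisfies $\eta^\top v=0$. Subsets of concave sets are concave, and a pair $\{i,j\}$ is concave if and only if $a_{ii}+a_{jj}<2a_{ij}$. The next lemma collects known facts [9, 3].

**Lemma 1.** *Let $A\in\mathcal S^n$.*

*(a) The support of an ESS is concave. A quasistrict NES with concave support is an ESS.*

*(b) A concave set contains the support of at most one NES. In particular, the supports of distinct ESSs are incomparable.*

*(c) A quasistrict ESS persists under small symmetric perturbations of $A$. It keeps its support, stays quasistrict and moves continuously.*

*(d) If $A\in\mathcal F_n^r$, then $NES(A)$ is finite and every local solution of (1) is strict.*

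*Proof.* (a) Let $p$ be an NES and let $v$ vanish outside $I(p)$, with $\eta^\top v=0$. Then $p+\theta v$ has value $p^\top Ap+\theta^2v^\top Av$, which gives the first claim. The second follows from $p^\top Ay-y^\top Ay=-(y-p)^\top A(y-p)$, valid for $I(y)\subseteq J_A(p)$.

(b) The objective is strictly concave on the corresponding face, and an NES in that face is its unique maximizer.

(c) If $K$ is concave, the linear system $A_Kx=\lambda\eta$, $\eta^\top x=1$ in $(x,\lambda)$ is nonsingular. So its solution depends continuously on $A$. Concavity, positivity and quasistrictness are open conditions.

(d) Suppose two NESs share the support $K$. On the line through them the numbers $[Ax]_j$, $j\in K$, coincide, and the NESs on this line form a compact segment. At an endpoint, either a coordinate in $K$ vanishes or the extended support exceeds $K$. Both contradict quasistrictness, so $NES(A)$ is finite. A non-strict local solution would be a limit of other local solutions, and these are NESs. $\square$

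It is convenient to work on the orthant as well. For $P\in\mathcal S^m$ and $c\in\mathbb R^m$ put

$$KKT(P,c)=\{u\ge0: Pu\ge c,\ u^\top(Pu-c)=0\}.$$

**Lemma 2.** *Let $P\in\mathcal S^m$ have nonnegative entries and a positive diagonal. Then $u\mapsto p=u/\eta^\top u$ maps $KKT(P,\eta)$ bijectively onto $NES(-P)$. The value of $p$ is $-1/\eta^\top u$, and its extended support is $\{j:[Pu]_j=1\}$. Its support $K$ is concave for $-P$ if and only if $P_K$ is positive definite.*

*Proof.* For $p\in\Delta^m$ we have $w=p^\top Pp>0$. The NES condition reads $Pp\ge w\eta$, so the inverse map is $p\mapsto p/w$. A vector vanishing outside $K$ can be written uniquely as $v+\theta p$ with $\eta^\top v=0$, and $(v+\theta p)^\top P(v+\theta p)=v^\top Pv+\theta^2w$. $\square$

**Lemma 3.** *Let $Q\in\mathcal S^m$ be generic. Then all $Q_K$ are nonsingular, $-Q\in\mathcal F_m^r$, and the numbers*

$$s_K=\eta^\top Q_K^{-1}\eta,\qquad \emptyset\ne K\subseteq[1:m],$$

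*are linearly independent over $\mathbb Q$.*

*Proof.* A nonzero rational function of the entries, with rational coefficients, cannot vanish at $Q$. This applies to $\det Q_K$. It also applies to $\sum_{i\in K}q_{ji}[Q_K^{-1}\eta]_i-1$ for $j\notin K$, as evaluation at $\mathsf I_m$ shows. Lemma 2 now gives $-Q\in\mathcal F^r_m$.

Consider a nontrivial rational combination $\sum_L\alpha_Ls_L$, and let $K$ be inclusion-maximal with $\alpha_K\neq0$. Let $\chi$ be the indicator vector of $K$. At the matrix $\mathsf I_m-\theta\chi\chi^\top$, with $0\le\theta<1/|K|$, the function $s_L$ equals

$$|L\setminus K|+\frac{|L\cap K|}{1-\theta|L\cap K|}.$$

As $\theta\nearrow1/|K|$, only the term $L=K$ of the combination is unbounded. Hence the combination is a nonzero rational function. $\square$

The following is a slight extension of [5, Lemma 2].

**Proposition 4.** *For every $A\in\mathcal S^m$ there is a generic $Q\in\mathcal S^m$ such that $|ESS(-Q)|\ge|ESS(A)|$ and $\operatorname{pattern}(-Q)$ contains the supports of all quasistrict ESSs of $A$. Consequently $U_m^{(r)}=U_m^{(d)}=U_m$.*

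*Proof.* We may assume that all entries of $A$ are negative. Around the ESSs of $A$ choose disjoint closed balls such that each center is the unique maximizer over the part of $\Delta^m$ in its ball. Take a generic $Q$ close to $-A$. For $-Q$, each center still has a larger value than all feasible points on the bounding sphere. So each ball contains a local solution, which is strict by Lemmas 3 and 1(d). Lemma 1(c) gives the claim on supports. $\square$

### 2.2 Pattern selection by adding strategies

A new strategy can invade unwanted ESSs, but it may also create new ones. We need extensions which create exactly one. To retain ties in value, we must also restore quasistrictness without perturbing the old entries. Write

$$A[b,\beta]=\begin{pmatrix}A&b\\ b^\top&\beta\end{pmatrix}.$$

**Lemma 5.** *Let $A\in\mathcal F_n^r$.*

*(a) For almost all $(b,\beta)\in\mathbb R^{n+1}$ we have $A[b,\beta]\in\mathcal F_{n+1}^r$.*

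*(b) Let $S\subseteq[1:n]$, and assume that*

- *(i) $b^\top p\neq p^\top Ap$ for all $p\in ESS(A)$;*
- *(ii) $a_{jj}+\beta>2b_j$ for all $j\in[1:n]\setminus S$;*
- *(iii) $A[b,\beta]$ has a quasistrict ESS $q$ with support $S\cup\{n+1\}$.*

*Then*

$$ESS(A[b,\beta])=\{p\in ESS(A):b^\top p<p^\top Ap\}\cup\{q\}. \tag{3}$$

*Moreover, an arbitrarily small change of $(b,\beta)$ puts $A[b,\beta]$ into $\mathcal F_{n+1}^r$, while preserving (i)–(iii) and the first set on the right of (3).*

*Proof.* (a) An NES with last coordinate zero is one of the finitely many $p\in NES(A)$. It is quasistrict unless $b$ lies in the hyperplane $b^\top p=p^\top Ap$.

Now let $x$ be an NES with value $\lambda$ and support $K\ni n+1$, whose extended support contains some $j\notin K$. Then

$$b_i=\frac{\lambda-\sum_{l\le n}a_{il}x_l}{x_{n+1}}\quad\text{for } i\in(K\cup\{j\})\setminus\{n+1\},\qquad \beta=\frac{\lambda-\sum_{l\le n}b_lx_l}{x_{n+1}}.$$

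So $|K|+1$ coordinates of $(b,\beta)$ are smooth functions of $(x,\lambda)$, which ranges over a manifold of dimension $|K|$. For each $K$ and $j$, this confines $(b,\beta)$ to a null set.

(b) An ESS with last coordinate zero is an ESS $p$ of $A$ with $b^\top p\le p^\top Ap$, and the inequality is strict by (i). Conversely, every such $p$ remains a quasistrict NES with concave support, hence an ESS.

If the support of an ESS contains $n+1$, then by (ii) and Lemma 1(a) it is contained in $S\cup\{n+1\}$. This set is concave by (iii), so the ESS equals $q$ by Lemma 1(b). The last assertion follows from (a) and Lemma 1(c). $\square$

**Example 6.** The matrix $A=\left(\begin{smallmatrix}0&1&-1\\1&0&-1\\-1&-1&0\end{smallmatrix}\right)\in\mathcal F_3^r$ has the pattern $\{\{1,2\},\{3\}\}$. For $b=(6,-7,1)^\top$ and $\beta=3$, conditions (i)–(iii) hold with $S=\{1\}$ and $q=(\frac13,0,0,\frac23)^\top$. The new pattern is $\{\{1,2\},\{1,4\}\}$, with one support size.

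Two new strategies suffice to select all ESSs in a given hyperplane.

**Corollary 7.** *Let $A\in\mathcal F_n^r$, $h\in\mathbb R^n$ and $\zeta\in\mathbb R$. Then $A$ has an extension in $\mathcal F_{n+2}^r$ whose ESSs are $e_{n+2}$ and those $p\in ESS(A)$ with $h^\top p=\zeta$.*

*Proof.* Let $g\in\mathbb R^n$ satisfy $g^\top p\ne0$ for all $p\in ESS(A)$. Take $b=Mg$ with $M$ large, and then $\beta>\max_j\max\{b_j,2b_j-a_{jj}\}$. Lemma 5 with $S=\emptyset$ yields an extension in $\mathcal F^r_{n+1}$ whose ESSs are $e_{n+1}$ and those $p$ with $g^\top p<0$.

For small $\delta>0$, apply this first with $g=h-(\zeta+\delta)\eta$. Apply it again to the resulting matrix, with the vector $(\zeta-\delta)\eta-h$ augmented by a last coordinate $1$. $\square$

A third strategy disposes of the new pure ESS.

**Corollary 8.** *Let $A\in\mathcal F_n^r$ with $ESS(A)=\mathcal P\cup\{e_n\}$, where all points of $\mathcal P$ have support size $k\ge2$. Let $p^0\in\mathcal P$ and $j_0\in I(p^0)$. Then $A$ has an extension in $\mathcal F_{n+1}^r$ with ESS set $(\mathcal P\setminus\{p^0\})\cup\{q\}$, where $q$ is the unique global solution and*

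$$I(q)=(I(p^0)\setminus\{j_0\})\cup\{n+1\}.$$

*Proof.* By Lemma 1(b), no point of $\mathcal P$ has $n$ in its support. Put $S=I(p^0)\setminus\{j_0\}$ and $z=\frac1{3(k-1)}\sum_{j\in S}e_j$. Let $q\in\Delta^{n+1}$ be $z$ augmented by the coordinate $\frac23$. For large $M$ define

$$b_j=\begin{cases}\frac32(M-[Az]_j),&j\in S,\\ 0,&j=j_0,\\ a_{nn}+1,&j=n,\\ -M^2,&\text{otherwise},\end{cases}\qquad \beta=\tfrac34M+\tfrac94z^\top Az .$$

The coordinates of $A[b,\beta]q$ equal $M$ on $S\cup\{n+1\}$, and the others are bounded above independently of $M$. So $q$ is a quasistrict NES of value $M$.

Let $u\in\mathbb R^n$ vanish outside $S$, put $\sigma=\eta^\top u$, and let $v$ be $u$ augmented by $-\sigma$. Then

$$v^\top A[b,\beta]v=(u+\tfrac32\sigma z)^\top A(u+\tfrac32\sigma z)-\tfrac94M\sigma^2 .$$

The first term does not depend on $M$. It is negative when $\sigma=0$ and $u\neq0$, because $S$ is concave. By compactness of the unit sphere, $S\cup\{n+1\}$ is concave for large $M$. This proves (iii) of Lemma 5, and (ii) holds because $\beta\to\infty$.

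Finally, $b^\top e_n>a_{nn}$ and $b^\top p^0\to\infty$. Every other $p\in\mathcal P$ has a positive coordinate outside $I(p^0)\cup\{n\}$, so $b^\top p\to-\infty$. Lemma 5 now gives an extension in $\mathcal F_{n+1}^r$ with the stated ESSs. The value of $q$ is close to $M$, hence larger than that of every other ESS, and by Lemma 1(d) every global solution is an ESS. $\square$

### 2.3 Products with tied solutions

Support size is not a linear function, so Corollary 7 cannot select it directly. In a generic product, however, a single coordinate of an ESS reveals how often each support of the factor is used. For positive integers $t$ and $D$ put

$$L(t,D)=\sum_{j=0}^{D-1}2^j\binom tj,\qquad\text{so that}\quad L(t,D)\le(2et/D)^D\ \text{ if } D\le t. \tag{4}$$

**Theorem 9.** *Let $Q\in\mathcal S^m$ be generic, and let $N\ge1$ be the number of ESSs of $-Q$ with support size $\ell$. Let $t,D,k,n$ be positive integers with*

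$$k\ge t\ell+1\qquad\text{and}\qquad n-k\ge t(m-\ell)+3 .$$

*Then $C_t(Q)$ has a $(k,D)$-uniform extension $B$ of order $n$ with*

$$|ESS(B)|\ \ge\ \frac{N^t}{\big((t+1)^2L(t,D)\big)^N}. \tag{5}$$

*In particular, four added strategies suffice for $k=t\ell+1$.*

*Proof.* Put $a=k-t\ell\ge1$ and $C=-\operatorname{Diag}(Q,\dots,Q,\mathsf I_a)$, with $t$ copies of $Q$. The conditions in Lemma 2 split over the blocks. Hence all NESs of $C$ are quasistrict, and the ESSs of $C$ correspond to the words $(K_1,\dots,K_t)$ over the alphabet $\operatorname{pattern}(-Q)$. If $u^K\in KKT(Q,\eta)$ denotes the point with support $K$, the ESS of such a word is

$$x=w\,(u^{K_1},\dots,u^{K_t},\eta),\qquad w=\Big(a+\sum_{i=1}^ts_{K_i}\Big)^{-1}. \tag{6}$$

Its value is $-w$, its last coordinate is $w$, and its coordinates in block $i$ sum to $ws_{K_i}$.

Choose integers $g_1,\dots,g_t\in[1:L(t,D)]$ such that every nontrivial relation $\sum_i\epsilon_ig_i=0$ with $\epsilon_i\in\{-1,0,1\}$ has at least $D$ nonzero coefficients. This can be done greedily: $g_i$ only has to avoid the signed sums of between $1$ and $D-2$ earlier numbers, and there are fewer than $L(t,D)$ of these.

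Define the *signature* of a word as the list of integers

$$\nu_K=|\{i:K_i=K\}|,\qquad \sigma_K=\sum_{i:K_i=K}g_i,\qquad K\in\operatorname{pattern}(-Q).$$

By (6), the two numbers

$$w=\Big(a+\sum_K\nu_Ks_K\Big)^{-1}\qquad\text{and}\qquad \sum_ig_i\,ws_{K_i}=w\sum_K\sigma_Ks_K$$

are linear functions of $x$. They depend only on the signature, and by Lemma 3 they determine it. As there are finitely many signatures, some linear combination $h^\top x$ of the two takes different values on different signatures.

The $N^t$ words whose letters all have size $\ell$ have at most $\big((t+1)(tL(t,D)+1)\big)^N$ signatures. Choose a most frequent one, and let $\mathcal P$ be the set of *all* ESSs of $C$ with this signature. Then $|\mathcal P|$ is at least the right-hand side of (5). All points of $\mathcal P$ have support size $t\ell+a=k$, and they have the same value.

Consider two distinct words with this signature, and a letter $K$ which does not occupy the same positions in both. Equality of $\sigma_K$ is a nontrivial relation among the $g_i$, so the words differ in at least $D$ positions. Distinct letters are incomparable sets. Hence $|I(p)\setminus I(p')|\ge D$ for distinct $p,p'\in\mathcal P$.

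Now apply Corollary 7 to select $\mathcal P$. Then apply Corollary 8 with any $p^0\in\mathcal P$ and with $j_0=mt+a$. This index belongs to the supports of all points of $\mathcal P$, so exchanging it for a new index preserves (U3). We obtain a $(k,D)$-uniform matrix with $|\mathcal P|$ ESSs, of order $k+t(m-\ell)+3\le n$.

To reach order $n$, repeatedly pass from the current matrix $A$ to $A[-M\eta,-M-1]$, where $-M$ is smaller than all entries of $A$. The new row is entrywise smaller than the first row, so the new index lies in no extended support of an NES. The NESs, their quasistrictness and the ESSs are unchanged. $\square$

### 2.4 Consequences for the growth constants

Let $V_{n,k,D}$ be the largest number of ESSs of a $(k,D)$-uniform matrix of order $n$. Padding $-\mathsf I_k$ as in the last proof gives such a matrix with one ESS. Hence

$$1\le V_{n,k,D}\le U^{(r)}_{n,k}\le\binom nk. \tag{7}$$

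**Theorem 10.** *Let $D_n$ be positive integers with $D_n/n\to0$.*

*(a) As $n\to\infty$,*

$$\max_{1\le k\le n}\ \frac1n\log\frac{U^{(r)}_{n,k}}{V_{n,k,D_n}}\longrightarrow0 .$$

*(b) We have $(\max_kV_{n,k,D_n})^{1/n}\to\gamma$. In particular, $\gamma^{(s)}=\gamma^{(r)}=\gamma^{(d)}=\gamma$.*

*(c) For every $\gamma'\in(1,\gamma)$ there is $\delta>0$ such that $\max_kV_{n,k,\lceil\delta n\rceil}\ge(\gamma')^n$ for all large $n$.*

*Proof.* (a) Otherwise, by (7), there are pairs $(n_i,k_i)$ with $n_i\to\infty$ and

$$\kappa_i=\frac{k_i}{n_i}\to\kappa,\qquad h_i=\frac{\log U^{(r)}_{n_i,k_i}}{n_i}\to h,\qquad \frac{\log V_{n_i,k_i,D_{n_i}}}{n_i}\to h'<h .$$

Since $h>0$, (7) forces $0<\kappa<1$. Fix $i$ with $\kappa_i<1$ and put $(m,\ell)=(n_i,k_i)$. Proposition 4 provides a generic $Q$ such that $-Q$ has $N=U^{(r)}_{m,\ell}$ ESSs of support size $\ell$. For large $j$, apply Theorem 9 to $(n,k)=(n_j,k_j)$ with

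$$t=\Big\lfloor\min\Big\{\frac{k_j-1}{\ell},\ \frac{n_j-k_j-3}{m-\ell}\Big\}\Big\rfloor .$$

As $j\to\infty$, the ratio $mt/n_j$ tends to $\rho_i=\min\{\kappa/\kappa_i,(1-\kappa)/(1-\kappa_i)\}>0$. By (4), the denominator in (5) is $e^{o(n_j)}$. Thus $h'\ge\rho_ih_i$. Letting $i\to\infty$ gives $h'\ge h$, a contradiction.

(b) Proposition 4 gives $U_n=U_n^{(r)}\le n\max_kU^{(r)}_{n,k}$, while $\max_kV_{n,k,D_n}\le U_n^{(s)}\le U_n$. Now use (a).

(c) Choose $m$ and $\ell$ with $N=U^{(r)}_{m,\ell}>(\gamma')^m$. Apply Proposition 4 and Theorem 9 with $t=\lfloor(n-4)/m\rfloor$ and $k=t\ell+1$. For $\delta<1/m$, (4) and (5) yield

$$\liminf_{n\to\infty}\frac1n\log V_{n,k,\lceil\delta n\rceil}\ge\frac{\log N}m-N\delta\log\frac{2e}{m\delta}.$$

The right-hand side exceeds $\log\gamma'$ for small $\delta$. $\square$

## 3 Global solutions of extended generic products

Throughout this section $Q\in\mathcal S^m$ is generic, with smallest entry $q_-$ and largest entry $q_+$. Added strategies act on each block of $C_t(Q)$ through a linear term, so we study

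$$f_c(u)=u^\top Qu-2c^\top u$$

for arbitrary $c\in\mathbb R^m$. Put $c^+=\max\{0,c_1,\dots,c_m\}$. Every $u\in KKT(Q,c)$ satisfies

$$u^\top Qu=c^\top u=-f_c(u)\qquad\text{and}\qquad q_-\,\eta^\top u\le c^+\le q_+\,\eta^\top u . \tag{8}$$

Indeed, $c_j\le[Qu]_j$ for all $j$, with equality on the support of $u$.

### 3.1 Near-ties in a single block

**Proposition 11.** *There is $\varepsilon>0$, depending only on $Q$, with the following property. If $c\in\mathbb R^m$ and $X\subseteq KKT(Q,c)$ satisfy*

$$|f_c(u)-f_c(u')|\le\varepsilon\|u-u'\|^2\qquad\text{for all }u,u'\in X, \tag{9}$$

*then $|X|\le m$.*

The points of $X$ may form clusters at very different scales. To treat all scales together, we take $\varepsilon$ infinitesimal and differentiate with respect to $Q$.

*Proof.* Let $\mathbb P$ be the field of formal Puiseux series in $\tau$ with real coefficients, ordered so that $\tau$ is a positive infinitesimal. This field is real closed. By the Tarski–Seidenberg principle, a first-order statement about ordered fields with real parameters holds in $\mathbb P$ if and only if it holds in $\mathbb R$. See [2] for both facts.

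Suppose the assertion fails for every real $\varepsilon>0$. Then over $\mathbb P$ there are $c$ and $X\subseteq KKT(Q,c)$ with $|X|=m+1$ which satisfy (9) for $\varepsilon=\tau$. Relations (8) hold over $\mathbb P$ as well.

For $\alpha,\rho\in\mathbb P$ with $\rho>0$, write $\alpha=O(\rho)$ if $\alpha/\rho$ has no negative exponents, and $\alpha=o(\rho)$ if it has only positive exponents. For $\alpha=O(1)$, let $\overline\alpha\in\mathbb R$ be its constant term. These conventions apply to vectors coordinatewise. For $Y\subseteq X$ define the real vector space

$$T(Y)=\operatorname{span}\Big\{\overline{(u-u')/\|u-u'\|}\ :\ u,u'\in Y,\ u\ne u'\Big\}.$$

By (8), $c\ne0$ and $\|u-u'\|=O(\|c\|)$ on $X$. By (8) and (9), $c^\top(u-u')=o(\|c\|\,\|u-u'\|)$ for $u\ne u'$. So the unit vector $\overline{c/\|c\|}$ is orthogonal to $T(X)$, and $\dim T(X)\le m-1$. We obtain a contradiction by proving

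$$\dim T(Y)\ge|Y|-1\qquad\text{for all nonempty }Y\subseteq X. \tag{10}$$

We use induction on $|Y|$, the case $|Y|=1$ being trivial. Let $|Y|\ge2$, let $\rho$ be the diameter of $Y$, fix $a\in Y$, and put $\xi(u)=(u-a)/\rho$. The points $\overline{\xi(u)}$, $u\in Y$, take $r\ge2$ distinct values $\xi_1,\dots,\xi_r$, all lying in $T(Y)$. Let $Y_1,\dots,Y_r$ be the corresponding classes of $Y$.

*Claim.* For every $H\in\mathcal S^m$ there is $b\in\mathbb R^m$ such that, for each $i$, the polynomial $\xi^\top H\xi-b^\top\xi$ vanishes at $\xi_i$ and has its gradient at $\xi_i$ orthogonal to $T(Y_i)$.

Since the entries of $Q$ are algebraically independent, there is a derivation $\partial$ of the field $\mathbb R$ with $\partial Q=H$ entrywise. Indeed, in characteristic zero a derivation may be prescribed freely on a transcendence basis [10, Chapter VIII]. Apply $\partial$ to Puiseux series coefficientwise. This gives a derivation of $\mathbb P$ which introduces no new exponents, and hence preserves all bounds $O(\cdot)$ and $o(\cdot)$.

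Put $y(u)=Qu-c$. For $u\in X$ and each $j$, either $y_j(u)=0$ or $u_j=\partial u_j=0$. So $(\partial u)^\top y(u)=0$, and

$$\partial\big(f_c(u)\big)=u^\top Hu-2(\partial c)^\top u .$$

Inserting $\partial c=Ha+Q\,\partial a-\partial y(a)$ gives, for $u\in Y$,

$$\partial\big(f_c(u)-f_c(a)\big)=(u-a)^\top H(u-a)-2(\partial a)^\top Q(u-a)+2(\partial y(a))^\top(u-a). \tag{11}$$

Only coordinates of size $O(\rho)$ of $\partial a$ and $\partial y(a)$ matter in (11), for the following reasons.

- If $u_j=0$ for some $u\in Y$, then $a_j=O(\rho)$ and hence $\partial a_j=O(\rho)$. Otherwise $y_j$ vanishes on all of $Y$, so $[Q(u-a)]_j=0$ on $Y$.
- If $y_j(u)=0$ for some $u\in Y$, then $y_j(a)=O(\rho)$ and hence $\partial y_j(a)=O(\rho)$. Otherwise $u_j-a_j=0$ on all of $Y$.

Dropping the irrelevant coordinates and dividing by $\rho^2$, we find a vector $d=O(1)$ such that $g(\xi)=\xi^\top H\xi-d^\top\xi$ satisfies

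$$g(\xi(u))=\rho^{-2}\,\partial\big(f_c(u)-f_c(a)\big)\qquad\text{for all }u\in Y.$$

For distinct $u,u'\in Y$, with $\xi=\xi(u)$ and $\xi'=\xi(u')$, (9) now implies

$$\big(H(\xi+\xi')-d\big)^\top(\xi-\xi')=g(\xi)-g(\xi')=o(\|\xi-\xi'\|^2). \tag{12}$$

Put $b=\overline d$. Taking $u'=a$ and passing to constant terms proves the first part of the Claim. For $u,u'\in Y_i$, divide (12) by $\|\xi-\xi'\|$ before passing to constant terms. This shows that $2H\xi_i-b$ is orthogonal to $T(Y_i)$, and the Claim is proved.

Now let $\Phi$ be the linear map which assigns to a real polynomial in $m$ variables its values at $\xi_1,\dots,\xi_r$ and, for each $i$, its differential at $\xi_i$ restricted to $T(Y_i)$. Values and gradients at distinct points can be interpolated freely, so $\Phi$ has rank $r+\sum_i\dim T(Y_i)$.

The kernel of $\Phi$ is an ideal. By the Claim, every quadratic form is congruent to a linear form modulo this ideal. By induction on the degree, every polynomial is congruent to an affine function. The image of an affine function under $\Phi$ depends only on its restriction to $T(Y)$, because $T(Y)$ contains all $\xi_i$ and all $T(Y_i)$. Therefore

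$$1+\dim T(Y)\ \ge\ r+\sum_{i=1}^r\dim T(Y_i)\ \ge\ \sum_{i=1}^r|Y_i|=|Y|,$$

where the second inequality is the induction hypothesis. This proves (10). $\square$

### 3.2 Counting global solutions

We use Warren's bound [14], in the form which allows zero signs [12]. There is an absolute constant $C_0$ such that $P\ge s$ real polynomials of degree at most two in $s$ variables realize at most $(C_0P/s)^s$ sign vectors in $\{-,0,+\}^P$.

**Theorem 12.** *For every generic $Q\in\mathcal S^m$ there is a constant $C$ such that, for $1\le s\le t$, every extension of $C_t(Q)$ by $s$ strategies has at most*

$$m^t\,(Ct)^C\,(Ct/s)^s$$

*strict global solutions. For $s=o(t)$ this is $m^te^{o(t)}$, and hence at most $3^{n/3}e^{o(n)}$ in terms of the order $n=mt+s$.*

*Proof.* Take $\varepsilon$ from Proposition 11. Call $u\in KKT(Q,c)$ *nearly optimal for $c$* if

$$f_c(u)\le f_c(u')+\varepsilon\|u'-u\|^2\qquad\text{for all }u'\in KKT(Q,c).$$

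By Proposition 11, each $c$ has at most $m$ nearly optimal points. Fix an integer $R\ge\max\{q_+/q_-,\ mq_+/\varepsilon\}$.

Let $B$ be the extension and $\lambda$ its optimal value. Write points of $\Delta^n$ as $x=(u_1,\dots,u_t,z)$ with $u_i\in\mathbb R^m$ and $z\in\mathbb R^s$. Let $W_i$ be the submatrix of $B$ which couples $u_i$ to $z$, and let $B_0$ be the principal submatrix belonging to $z$. With $c_i=c_i(z)=W_iz-\lambda\eta$ and $\mu_i=\eta^\top u_i$, we have

$$x^\top Bx=-\sum_{i=1}^tf_{c_i}(u_i)+2\lambda\sum_{i=1}^t\mu_i+z^\top B_0z . \tag{13}$$

Let $x$ be a global solution. The NES conditions give $u_i\in KKT(Q,c_i)$ for all $i$. Let $\mathcal H$ index $\min\{R,t\}$ blocks with the largest masses $\mu_i$. We show that $u_i$ is nearly optimal for $c_i$ whenever $i\notin\mathcal H$.

Let $u'\in KKT(Q,c_i)\setminus\{u_i\}$ and $\delta=\eta^\top u'-\mu_i$. By (8), $\mu_i>0$ and $\delta\le R\mu_i$. For $j\in\mathcal H$ put $\theta_j=\delta/(R\mu_j)\le1$. Replace $u_i$ by $u'$, and replace $u_j$ by $(1-\theta_j)u_j$ for each of the $R$ indices $j\in\mathcal H$. The total mass is unchanged, so the new point is feasible. By (8),

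$$f_{c_j}\big((1-\theta_j)u_j\big)-f_{c_j}(u_j)=\theta_j^2\,u_j^\top Qu_j\le q_+\delta^2/R^2 .$$

Global optimality of $x$ and (13) therefore give

$$f_{c_i}(u_i)-f_{c_i}(u')\le\frac{q_+\delta^2}R\le\frac{mq_+}R\|u'-u_i\|^2\le\varepsilon\|u'-u_i\|^2,$$

as claimed.

It remains to control the dependence on $z$. For $K\subseteq[1:m]$, let $u^K(c)$ vanish outside $K$ and solve $[Qu]_j=c_j$ for $j\in K$. This is a linear function of $c$. The signs of $m$ linear functions of $c$ decide whether it is a point of $KKT(Q,c)$ with support $K$. Together with the signs of the quadratic polynomials

$$f_c(u^K(c))-f_c(u^L(c))-\varepsilon\|u^K(c)-u^L(c)\|^2,\qquad K,L\subseteq[1:m],$$

they determine the supports of all nearly optimal points. Substituting $c=c_i(z)$ for $i\in[1:t]$ gives $P=t(m2^m+4^m)$ polynomials of degree at most two in $z$.

A strict global solution is an ESS, so it is determined by its support. To specify this support, first choose the sign vector, in at most $(C_0P/s)^s$ ways. Then choose $\mathcal H$ and the supports of its blocks, in at most $t^R2^{mR}$ ways. Each remaining block has at most $m$ possible supports, and $z$ has at most $2^s$. Multiplying these numbers proves the bound. The last assertion uses $m^{1/m}\le3^{1/3}$. $\square$

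The base $m$ cannot be lowered, even for $s=1$.

**Example 13.** Let $Q$ be generic with $q_{ij}^2>q_{ii}q_{jj}$ for $i\ne j$, and put $c_j=\sqrt{q_{jj}}$. Then $Q-cc^\top$ has a zero diagonal and positive entries elsewhere. The form

$$x^\top Bx=-\sum_{i=1}^t\Big[(c^\top u_i-z)^2+u_i^\top(Q-cc^\top)u_i\Big],\qquad z\in\mathbb R,$$

defines an extension of $C_t(Q)$ by one strategy. It is nonpositive on the simplex, and it vanishes there exactly if each $u_i$ is one of the $m$ vectors $ze_j/c_j$. So $B$ has $m^t$ global solutions, all of them strict.

### 3.3 Comparison of the two rates

Theorems 9 and 12 concern the same family of matrices, and they separate local from global solutions in it as far as exponential rates allow.

**Corollary 14.** *Let $1<\gamma''<\gamma'<\gamma$. There is a generic $Q$ with the following properties, where $n$ denotes the order of the extension.*

*(a) For all large $t$, some extension of $C_t(Q)$ by four strategies has at least $(\gamma')^n$ strict local solutions. All its local solutions have the same support size, and all but one have the same value.*

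*(b) If $1\le s_t=o(t)$, then for all large $t$ every extension of $C_t(Q)$ by $s_t$ strategies has at most $(\gamma'')^n$ strict global solutions.*

*Proof.* Choose $m$ so large that $m^{1/m}<\gamma''$ and $U_m/m>(\gamma')^m$. By Proposition 4 there is a generic $Q\in\mathcal S^m$ such that $-Q$ has more than $(\gamma')^m$ ESSs of some common support size. Apply Theorem 9 with $D=1$, and Theorem 12. $\square$

For illustration, take the record matrix of order $24$ from [5], shift it by a multiple of $E$ to make its entries negative, and perturb it slightly to $-Q$ with $Q$ generic. Four added strategies then produce tied second-best solutions at the rate $15120^{1/24}\approx1.4933$. No choice of $o(t)$ added strategies produces strict global solutions at a rate above $24^{1/24}<1.142$. This is consistent with $\gamma^{(g)}\ge15120^{1/24}$, because that bound uses the exact ties of the unperturbed matrix.

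## 4 Conclusion

We have shown that quasistrictness and a single support size do not reduce the growth rate of strict local solutions. This settles all inequalities in (2) except the one involving $\gamma^{(g)}$. Every lower bound on $\gamma$ therefore carries over to uniform matrices, and an upper bound on $\gamma$ needs to be proved only for them.

A common value for all solutions but one does not reduce the rate either. Global optimality does reduce it for generic products with a sublinear number of added strategies, where the Moon/Moser rate cannot be exceeded. Whether nongeneric matrices can close the gap, so that $\gamma^{(g)}=\gamma$, remains open.
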